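\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of Fairness and Truthfulness\\ for Submodular Dichotomous Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the allocation of indivisible items without money, when valuations are submodular with marginals in $\{0,1\}$ and items may be left unallocated. Babaioff, Ezra and Feige proved that in this setting their \emph{prioritized egalitarian} mechanism is truthful and maximizes welfare, and that its allocation is Lorenz dominating, maximizes Nash social welfare and is envy-free up to any item. We give a short proof of their whole theorem, including the maximin share guarantee for additive dichotomous valuations and the polynomial running time for succinctly represented valuations.

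The proof treats the mechanism as a round robin over \emph{numbers} of items, and rests on one elementary augmentation lemma. Truthfulness follows by inspecting the first turn at which a lie changes the run. The only result quoted without proof is the matroid partition algorithm, which is needed only for the running time.
\end{abstract}

\section{Introduction}

A designer who divides indivisible items without using money usually wants three things: the items should go where they are useful, the outcome should be fair, and nobody should profit from lying. For general valuations these goals conflict. They become compatible when valuations are submodular and \emph{dichotomous}, meaning that an additional item always adds either $0$ or $1$ to the value of a bundle. For example, suppose that research groups share a telescope and the items are nights. Each group has a list of targets, each target takes one night and is visible only on certain nights, and a group values a set of nights by the number of targets that it can observe in them.

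The compatibility of the three goals for such valuations is the main theorem of Babaioff, Ezra and Feige~\cite{BEF}. The delicate part is truthfulness. As they point out, a mechanism can always select a most equal efficient allocation and still be manipulable through the way it breaks ties. The purpose of this paper is to give a short and direct proof of their theorem.

\subsection{Our Contribution and Techniques}

The prioritized egalitarian (PE) mechanism of~\cite{BEF} selects a Lorenz dominating allocation in which nobody holds a useless item, and resolves ties by a fixed order of the agents. Formal definitions appear in Section~\ref{sec:model}. We prove the following statement, which combines the two formulations given in~\cite{BEF}.

\begin{theorem}[Babaioff, Ezra and Feige]\label{thm:main}
For agents with submodular dichotomous valuations, the PE mechanism is well defined and satisfies the following.
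\begin{enumerate}
\item It is truthful.
\item On truthful reports, its allocation has maximum welfare.
\item On truthful reports, its allocation is Lorenz dominating, lex-min and min-square, has maximum Nash social welfare, and is EFX (hence EF1). If the valuations are also additive, it is maximin fair.
\item It has a polynomial time implementation when the valuations are succinctly represented.
\end{enumerate}
\end{theorem}

The proof has three ingredients.

{\bf A round robin over numbers.} The agents take turns. In her turn an agent asks for her number of items to go up by one. The request is granted if some allocation gives all agents the resulting numbers of useful items, and no particular item is ever promised. This is the Yankee Swap procedure of Viswanathan and Zick~\cite{VZ1} with the items forgotten. The attainable vectors of numbers have an augmentation property (Lemma~\ref{lem:aug}), which is proved by changing a single bundle.

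{\bf Fairness.} By the usual greedy argument, the round robin maximizes $\sum_i\varphi(\text{utility of } i)$ for all non-decreasing concave $\varphi$ at once (Lemma~\ref{lem:greedy}). Different choices of $\varphi$ give the efficiency and fairness properties. The same lemma shows that the round robin computes exactly the utilities of PE.

{\bf Truthfulness.} Suppose that a lie is profitable, and consider the first turn at which the runs with and without the lie disagree. The lie cannot have caused this request to be granted, because the allocation that the lie produces shows that the request could be met anyway. The lie cannot have caused it to be refused either, because the liar still has an item coming, and by augmentation an agent who can take another item is in nobody's way.

The truthfulness argument (Theorem~\ref{thm:truthful}) is our main contribution. The fairness argument is a compact version of classical reasoning, which we include in full.

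\subsection{Related Work}

{\bf Dichotomous preferences:} Fair and truthful mechanisms for dichotomous preferences go back to Bogomolnaia and Moulin~\cite{BM}. Independently of~\cite{BEF}, Halpern et al.~\cite{HPPS} treated the additive dichotomous case, and Benabbou et al.~\cite{BCIZ} studied fairness and efficiency, without incentives, in the submodular dichotomous case.

{\bf The original proof:} The proof in~\cite{BEF} starts from a lemma on transferring items along paths. It deduces that the welfare available to a coalition is a submodular function, and obtains a Lorenz dominating allocation from a theorem of Dutta and Ray~\cite{DR}. For truthfulness it establishes three properties of PE (faithfulness, strong faithfulness and monotonicity), and uses them to pass from the lie to the truth through intermediate reports. The algorithm is a separate local search, with a potential function and calls to matroid intersection. Of these steps we retain only the use of a matroid algorithm on truncated valuations to test whether a utility vector is attainable.

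{\bf Later proofs:} Yankee Swap~\cite{VZ1} simplified the algorithm, but its analysis takes both the existence of the PE allocation and truthfulness from~\cite{BEF}. The closest earlier work is its generalization~\cite{VZ2}, which has its own proof of truthfulness. That proof follows the plan of~\cite{BEF} and relies on shortest paths in an exchange graph; its counterpart of strong faithfulness alone has four cases. Barman and Verma~\cite{BV} proved that PE is weakly group strategyproof, and Suksompong and Teh~\cite{ST} extended this to weighted rules, in both cases by augmentation in exchange graphs. Our truthfulness proof uses no paths and no intermediate reports. With small changes it also gives the result of~\cite{BV} just mentioned (Appendix~\ref{app:group}).

{\bf Polymatroids and greedy algorithms:} Lemma~\ref{lem:aug} says that the attainable utility vectors are the integer points of a polymatroid in the sense of Edmonds~\cite{E70}. This is known, and Goko et al.~\cite{Goko} state it for the present setting in the language of M-convexity. Our proof adapts the maximum overlap argument familiar from the matroid union theorem (see~\cite[Chapter~42]{Sch}). Lemma~\ref{lem:greedy} is a case of the optimality of the greedy algorithm on polymatroids~\cite{FG}, proved here by Gale's dominance argument~\cite{Gale}. The existence of least majorized points in polymatroids appears in Tamir~\cite{Tamir}, and the passage from concave sums to Lorenz domination is standard~\cite{MOA}. Comparing two greedy runs at their first disagreement is also a common device, though we do not know of an earlier use of it for PE.

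\section{Model and Preliminaries}\label{sec:model}

There are $n\ge2$ agents, numbered $1,\dots,n$ from highest to lowest priority, and a set $M$ of $m$ items. We write $e_i$ for the $i$th unit vector, put $|a|=\sum_i a_i$ for a vector $a$, and compare vectors coordinatewise.

\subsection{Valuations}

A valuation $f_i:2^M\to\mathbb{R}$ with $f_i(\emptyset)=0$ is \emph{submodular dichotomous} if each marginal $f_i(S\cup\{g\})-f_i(S)$ lies in $\{0,1\}$ and does not increase when $S$ grows. Such a function is also called a \emph{matroid rank function} (MRF). It is \emph{additive} if $f_i(S)=|S\cap D|$ for some fixed $D\subseteq M$.

A set $S$ is \emph{independent} for $f_i$ if $f_i(S)=|S|$. We use three basic facts.\footnote{The first holds because marginals are at most $1$. For the second, add the items of $S$ one at a time: by submodularity, the $f_i(S)$ items that have marginal $1$ form an independent set. For the third, if no item of $T$ has a positive marginal with respect to $S$, then submodularity gives $f_i(T)\le f_i(S\cup T)=f_i(S)$.} Subsets of independent sets are independent. Every set $S$ has an independent subset of size $f_i(S)$. If $S$ and $T$ are independent and $|S|<|T|$, then $S\cup\{g\}$ is independent for some $g\in T\setminus S$ (the \emph{exchange property}).

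\subsection{Allocations}

Fix a profile $f=(f_1,\dots,f_n)$ of MRFs. An \emph{allocation} $A$ consists of disjoint bundles $A_1,\dots,A_n\subseteq M$, which need not cover $M$. Its \emph{utility vector} is $(f_1(A_1),\dots,f_n(A_n))$, and its \emph{welfare} is the sum of these utilities. It is \emph{non-redundant} if removing any item from any bundle lowers its owner's utility. Equivalently, each $A_i$ is independent for $f_i$, so that utilities equal bundle sizes.

A vector is \emph{feasible} for $f$ if it is the utility vector of some allocation. By passing to independent subsets of the bundles, this allocation can be taken to be non-redundant. By discarding further items, we see that feasibility is \emph{downward closed}: a non-negative integer vector that lies below a feasible vector is feasible.

\subsection{Fairness}

Let $L_k(u)$ be the sum of the $k$ smallest entries of a vector $u$. We say that $u$ \emph{Lorenz dominates} $v$ if $L_k(u)\ge L_k(v)$ for $k=1,\dots,n$. An allocation $A$ with utility vector $x$ is:
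\begin{enumerate}
\item \emph{Lorenz dominating} if $x$ Lorenz dominates every feasible vector;
\item \emph{lex-min} if $x$ is lexicographically largest among feasible vectors, after each is sorted in increasing order;
\item \emph{min-square} if it has maximum welfare and, subject to that, minimum $\sum_i x_i^2$;
\item of \emph{maximum Nash social welfare} (NSW) if it has maximum $\prod_i x_i$;
\item \emph{EFX} if $x_i\ge f_i(A_j\setminus\{g\})$ for all $i,j$ and all $g\in A_j$ (the weaker \emph{EF1} asks this for just one $g$ in each nonempty $A_j$);
\item \emph{maximin fair} if for every $i$, every partition of $M$ into $n$ bundles has a bundle $S$ with $f_i(S)\le x_i$.
\end{enumerate}

\subsection{Mechanisms}

A mechanism maps reported valuations to an allocation. It is \emph{truthful} if, whatever the others report, no report gives an agent a bundle of higher true value than her true report does.

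Let $p=(1/n^2,2/n^2,\dots,n/n^2)$. The \emph{PE mechanism} first replaces each missing or non-MRF report by the zero valuation, so we may assume that all reports are MRFs. It then outputs a non-redundant allocation whose utility vector $x$ satisfies
\begin{equation}\label{eq:PE}
x+p \text{ Lorenz dominates } y+p \text{ for every feasible } y,
\end{equation}
all with respect to the reports.\footnote{In~\cite{BEF} the term $p_i$ is the value of an auxiliary item that only agent $i$ wants. Giving that item to $i$ hurts nobody, so the two definitions agree.} Our results hold for every way of choosing among such allocations.

As in~\cite{BEF}, a \emph{succinct representation} of a valuation has polynomial size and allows one, in polynomial time, to evaluate the function and to check that it is an MRF. Appendix~\ref{app:queries} covers the variant of Theorem~\ref{thm:main} in which the mechanism can only ask value queries.

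\section{Submodular Dichotomous Valuations}

This section proves Theorem~\ref{thm:main}. Both fairness and truthfulness come from the following lemma, which holds for every profile of MRFs.

\begin{lemma}[Augmentation]\label{lem:aug}
If $a$ and $b$ are feasible and $|a|<|b|$, then $a+e_j$ is feasible for some $j$ with $a_j<b_j$.
\end{lemma}

\begin{proof}
Choose non-redundant allocations $A$ and $B$ with utility vectors $a$ and $b$ so that the overlap $\sum_i|A_i\cap B_i|$ is as large as possible. Since $B$ allocates more items than $A$, some bundle $B_j$ contains an item $g$ that is unallocated in $A$.

If $A_j\not\subseteq B_j$, then $(A_j\cap B_j)\cup\{g\}$ has at most $a_j$ items, and it is independent for $f_j$ because it lies in $B_j$. By the exchange property it extends, using items of $A_j$, to an independent set of size $a_j$. Replacing $A_j$ by this set increases the overlap, which is impossible.

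Hence $A_j\cup\{g\}\subseteq B_j$. So $a_j<b_j$, and adding $g$ to $A_j$ shows that $a+e_j$ is feasible.
\end{proof}

\subsection{Lorenz Dominating Allocations}

The \emph{round robin} on a profile $f$ is the following procedure.
\begin{quote}
Start with $z=0$. In each round $t=1,\dots,m$, the agents $i=1,\dots,n$ take one turn each, in this order. If $z+e_i$ is feasible, the turn of agent $i$ is \emph{granted} and $z$ becomes $z+e_i$. Otherwise the turn is \emph{refused} and $z$ is unchanged.
\end{quote}
Let $x=x(f)$ be the final vector, which is feasible. Since $z$ only grows and feasibility is downward closed, once a turn of agent $i$ is refused, $z+e_i$ remains infeasible for the rest of the run. In particular, the granted turns of agent $i$ are her first $x_i$ turns.

\begin{lemma}\label{lem:greedy}
Let $d$ be the zero vector or the vector $p$, and let $\varphi:[0,m+1]\to\mathbb{R}$ be non-decreasing and concave. Then every feasible $y$ satisfies
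\[
\sum_i\varphi(y_i+d_i)\le\sum_i\varphi(x_i+d_i).
\]
\end{lemma}

\begin{proof}
Mark the first $y_i$ turns of each agent $i$. At any moment of the run, let $z$ be the current vector, and let $b\le y$ count the marked turns that each agent has had so far. We claim that $|z|\ge|b|$. Otherwise Lemma~\ref{lem:aug} gives an agent $j$ with $z_j<b_j$ and $z+e_j$ feasible. But $z_j<b_j$ means that $j$ has already been refused, a contradiction. Thus, for every $r\le|y|$, the $r$th granted turn exists and comes no later than the $r$th marked turn.

Give the turn of agent $i$ in round $t$ the weight $\varphi(t+d_i)-\varphi(t-1+d_i)\ge0$. Along the run $t+d_i$ never decreases, so by concavity the weights never increase. Hence the marked turns weigh in total no more than the granted turns. Adding $\sum_i\varphi(d_i)$ to these two totals gives the two sides of the inequality.
\end{proof}

\begin{theorem}\label{thm:lorenz}
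The vector $x=x(f)$ Lorenz dominates every feasible vector, and it is the unique feasible vector that satisfies~\eqref{eq:PE}.
\end{theorem}

\begin{proof}
Let $d\in\{0,p\}$, let $y$ be feasible, and let $\theta$ be the $k$th smallest entry of $y+d$. Lemma~\ref{lem:greedy} with $\varphi(s)=\min(s,\theta)$ gives
\[
L_k(y+d)+(n-k)\theta=\sum_i\min(y_i+d_i,\theta)\le\sum_i\min(x_i+d_i,\theta)\le L_k(x+d)+(n-k)\theta .
\]
So $x+d$ Lorenz dominates $y+d$, both for $d=0$ and for $d=p$. If $y$ also satisfies~\eqref{eq:PE}, then $L_k(x+p)=L_k(y+p)$ for all $k$, so $x+p$ and $y+p$ have the same entries up to order. The fractional part $i/n^2$ of an entry identifies its agent, and hence $y=x$.
\end{proof}

\begin{proposition}\label{pro:fair}
Every non-redundant allocation $A$ with utility vector $x=x(f)$ has all the properties listed in items 2 and 3 of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
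By Theorem~\ref{thm:lorenz}, $L_k(x)\ge L_k(y)$ for all $k$ and all feasible $y$. Taking $k=n$ gives maximum welfare. Taking $k$ to be the first position at which the sorted vectors differ gives lex-min. For the next three properties we use Lemma~\ref{lem:greedy} with $d=0$.

\emph{Min-square.} Take $\varphi(s)=2(m+1)s-s^2$. The linear terms cancel when $|y|=|x|$.

\emph{NSW.} Take $\varphi(s)=\log(s+\eta)$ with $\eta>0$ to get $\prod_i(y_i+\eta)\le\prod_i(x_i+\eta)$, and let $\eta\to0$.

\emph{EFX.} Suppose that $f_i(A_j\setminus\{g\})>x_i$ for some $g\in A_j$. Then $x_j\ge x_i+2$, and by the exchange property some item of $A_j$ can be added to $A_i$ keeping it independent for $f_i$. Moving this item shows that $x+e_i-e_j$ is feasible. This contradicts the lemma for $\varphi(s)=\min(s,x_i+1)$.

\emph{Maximin.} Let $f_i(S)=|S\cap D|$. All of $D$ is allocated, since the welfare is maximum. By EFX, no other agent holds more than $x_i+1$ items of $D$, while $i$ holds $x_i$. So $|D|<n(x_i+1)$, and every partition into $n$ bundles has a bundle with at most $x_i$ items of $D$.
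\end{proof}

\subsection{The Prioritized Egalitarian (PE) Mechanism}

By Theorem~\ref{thm:lorenz}, PE is well defined, and its possible outputs on reports $f$ are exactly the non-redundant allocations with utility vector $x(f)$. Proposition~\ref{pro:fair} therefore gives items 2 and 3 of Theorem~\ref{thm:main}. The next two theorems give items 1 and 4.

\begin{theorem}\label{thm:truthful}
An agent with an MRF valuation cannot gain by misreporting to PE, whatever the other agents report.
\end{theorem}

\begin{proof}
Let $f$ and $f'$ be profiles of MRFs that differ only in the report of agent $i$, whose true valuation is $f_i$. Put $x=x(f)$ and $y=x(f')$, and let $B$ be the output of PE on $f'$. Suppose that the lie is profitable, that is, $f_i(B_i)>x_i$.

Then $y_i=|B_i|>x_i$, so some turn is granted in one of the two round robins and refused in the other. Let the first such turn belong to agent $j$, and let $z$ be the common vector just before it. We have $z\le y$ and $z_i\le x_i<y_i$.

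\begin{itemize}
\item \emph{The turn is granted only under $f'$.} Then $z+e_j\le y$. In $B$, replace $B_i$ by a subset of $x_i+1$ items that is independent for $f_i$. The resulting allocation is non-redundant for $f$. It gives $x_i+1\ge z_i+1$ items to $i$ and $y_\ell$ items to each $\ell\ne i$, so its utility vector is at least $z+e_j$. Hence $z+e_j$ is feasible for $f$, a contradiction.

\item \emph{The turn is granted only under $f$.} The vector $b=z+e_i\le y$ is feasible for $f'$, so $j\ne i$. Let $a$ be $z+e_j$ with its $i$th coordinate lowered to $0$. This vector is feasible for $f$ and gives nothing to $i$, so it is feasible for $f'$ as well. As long as $a_i<z_i$, we have $|a|\le|z|<|b|$, and $i$ is the only coordinate in which $b$ exceeds $a$. Lemma~\ref{lem:aug} then lets us raise $a_i$ by one while keeping $a$ feasible for $f'$. Repeating this shows that $z+e_j$ is feasible for $f'$, a contradiction.\qedhere
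\end{itemize}
\end{proof}

For the running time we use Edmonds' matroid partition algorithm~\cite{E68} (see~\cite[Section~42.3]{Sch}): \emph{given independence oracles for $n$ matroids on a common set of $m$ elements, one can find, in time polynomial in $n$ and $m$, disjoint sets $A_1,\dots,A_n$ of maximum total size such that each $A_i$ is independent in the $i$th matroid.} This problem is just welfare maximization for MRFs, so every implementation of PE has to solve it.

\begin{theorem}\label{thm:poly}
For succinctly represented MRFs, PE has a polynomial time implementation.
\end{theorem}

\begin{proof}
Check that the reports are MRFs, replacing those that are not, and run the round robin. To test a vector $a$, apply the partition algorithm to the matroids whose independent sets are, for each $i$, the sets $S$ with $f_i(S)=|S|\le a_i$. The vector $a$ is feasible exactly when the total size found is $|a|$, and then the sets found form a non-redundant allocation with utility vector $a$. There are $nm$ tests. Output the allocation from the last successful one, or the empty allocation if there is none.
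\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\appendix

\section{Value Queries}\label{app:queries}

A footnote to the theorem in~\cite{BEF} asserts \emph{ex-post incentive compatibility} when the mechanism can only ask value queries: answering truthfully is optimal for an agent provided that the others answer truthfully. In this model an agent's answers need not agree with any MRF. One extra check deals with such answers.

\begin{proposition}
For agents with MRF valuations, PE has an ex-post incentive compatible implementation that uses only value queries and runs in polynomial time.
\end{proposition}

\begin{proof}
Apart from its initial check, the algorithm of Theorem~\ref{thm:poly} uses only value queries. Omit that check, and let any execution that exceeds the time bound valid for MRFs, or fails to return an allocation, return the empty allocation. Execute the algorithm to obtain $A$. Then, for each $i$, execute it again with the answers of $i$ replaced by those of the MRF $h_i(S)=|S\cap A_i|$. Agent $i$ receives $A_i$ if this execution also gives her $A_i$, and receives nothing otherwise.

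Suppose that all agents other than $i$ answer truthfully. However $i$ answers, she receives either nothing or a bundle that PE gives her when she reports the MRF $h_i$. By Theorem~\ref{thm:truthful}, her utility is at most $x_i(f)$, where $f$ is the true profile.

If $i$ also answers truthfully, then $A$ is the PE allocation for $f$. An agent in her place with true valuation $h_i$ could obtain value $|A_i|$ by reporting $f_i$. So by Theorem~\ref{thm:truthful} the report $h_i$ yields all of $A_i$, and by non-redundancy it yields nothing else. Thus $i$ passes the check and receives $A_i$, which has value $x_i(f)$.
\end{proof}

\section{Group Strategyproofness}\label{app:group}

A mechanism is \emph{weakly group strategyproof} if no nonempty coalition has a joint misreport that makes all of its members strictly better off.

\begin{theorem}[Barman and Verma~\cite{BV}]
For agents with MRF valuations, PE is weakly group strategyproof.
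\end{theorem}

\begin{proof}
Use the notation of the proof of Theorem~\ref{thm:truthful}, but let $f$ and $f'$ agree outside a nonempty coalition $C$, and suppose that $f_i(B_i)>x_i$ for all $i\in C$. As before, the runs first disagree at a turn of some agent $j$, with a common vector $z\le y$ such that $z_i\le x_i<y_i$ for all $i\in C$.

If the turn is granted only under $f'$, shrink each $B_i$ with $i\in C$ to $x_i+1$ items that are independent for $f_i$. The result is non-redundant for $f$ and has utility vector at least $z+e_j$, a contradiction.

If the turn is granted only under $f$, note that $z+e_i\le y$ is feasible for $f'$ for every $i\in C$, so $j\notin C$. Setting the coordinates in $C$ of $z+e_j$ to zero gives a vector $a$ that is feasible for $f$, and hence for $f'$. While $a_i<z_i$ for some $i\in C$, we have $|a|\le|z|$, and we apply Lemma~\ref{lem:aug} for $f'$ to $a$ and $z+e_i$. It lets us raise a coordinate $\ell$ with $a_\ell<z_\ell$ (for $\ell=i$ this inequality holds by the choice of $i$). The process ends with $a=z+e_j$ feasible for $f'$, a contradiction.
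\end{proof}

\end{document}
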